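# Bounding the Sampling Time of Pairwise Posterior Probabilities by the Width of Swendsen-Wang Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guarantees for sampling a posterior on a graph usually assume that the graph is thin or that the couplings are weak. We bound the sampling time by one quantity that reflects both: the cutwidth $w$ of the Swendsen-Wang clusters of the *data-free Ising model* with the same coupling strengths. For every posterior with finitely many labels and positive pairwise factors of bounded strength, on any graph with $n$ vertices, the Gibbs sampler has relaxation time $n^{O(w)}$. The bound is independent of the data and of the number of labels, and it requires no decay of correlations. It extends to the generalized Gibbs version of Swendsen-Wang cuts when degrees are bounded and edge probabilities are bounded away from one. On planar graphs of bounded degree we prove a converse, up to logarithmic factors in the exponent and an arbitrarily small fixed change of temperature. In this sense, the data-free Ising model is the slowest pairwise posterior on every such graph. We also obtain quasi-polynomial sampling on image pyramids with weak lateral couplings, in a range where both treewidth and susceptibility grow polynomially.

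**Index Terms**—Swendsen-Wang, Gibbs sampler, relaxation time, cutwidth, random cluster model, Bayesian inference.

## 1 Introduction

Segmentation and stereo matching assign labels to the vertices of an adjacency graph, under a posterior that combines data terms with couplings between neighbors. The Gibbs sampler [11] updates one vertex at a time. The Swendsen-Wang (SW) method [19] updates random clusters, and Barbu and Zhu [2] extended it to general posteriors by their SW-cut algorithm. They left open the problem of bounding its convergence in the presence of data.

Two kinds of guarantee are known to hold for arbitrary data. The first is geometric: for bounded couplings, the relaxation time is at most exponential in the cutwidth of the graph [6]. The second assumes decay of correlations, as in disagreement percolation [5]. The first ignores that many edges transmit nothing in a typical sample. The second fails once some part of the graph becomes ordered, however thin that part is.

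In this paper, we show that the graph in the geometric bound can be replaced by a random subgraph, namely an SW cluster of the Ising model without data. The argument has three steps.

1. *Growing a cluster.* We change the label of one vertex and follow the effect edge by edge. Each edge factor is split into pieces that transmit the change and pieces that do not. The splitting depends on the posterior, but the resulting cluster has exactly the Ising law.
2. *Crossing the cluster.* We move between the two labelings one vertex at a time. The intermediate labelings pay only for the transmitting edges between the changed and unchanged parts.
3. *Discarding wide clusters.* Clusters of unusually large width contribute a small fraction of the variance, which we absorb. This gives a spectral gap.

We make two main contributions. First, for any pairwise posterior with finite labels and positive edge factors, on a graph with $n$ vertices and $m$ edges, the Gibbs sampler has relaxation time at most
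$$16n^2\big(e^{1+2\bar\beta}m\big)^{2w}.$$
Here $\bar\beta$ is the largest coupling strength, and $w$ bounds the cutwidth of each vertex's Ising cluster with probability $1-1/(8n)$ (Theorem 2). Second, on planar graphs of bounded degree, a large $w$ forces the Ising model itself to be slow at a slightly lower temperature (Theorem 3). On these graphs, with bounded couplings, quasi-polynomial relaxation of that one model implies the same for every pairwise posterior.

We now compare these results with the closest earlier work.

First, Ding, Song, and Sun [10] proved that boundary influence in a ferromagnetic Ising model is largest at zero field. Their inequality has been extended to even ferromagnets [1], [14], and it yields mixing bounds in terms of susceptibility [3]. Our first step follows their induction, and Lemma A is a multilabel form of their Lemma 2.1. The additional ingredient is control of the intermediate labelings, which remains useful when influence does not decay.

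Second, Blanca, Gheissari, Park, and Zhang [7] use the cutwidth of random cluster components to analyze the zero-field Potts model in its uniqueness regime. There the components are small and come from the model's own cluster representation. Here they may be large, and the posterior need not have such a representation.

Third, pairing an intermediate labeling with its complement is the canonical path idea of [16], [6]. Turning couplings of conditional laws into paths, and then into a spectral gap, appears in [9].

Section 2 defines the posteriors and the samplers, and Section 3 defines the width. Section 4 presents the theorems. Section 5 applies them to lattices and pyramids, and Section 6 discusses their limits.

## 2 Bayesian Formulation

### 2.1 Pairwise Posteriors

Let $G=\langle V,E\rangle$ be a connected simple graph with $n\ge2$ vertices and $m$ edges. A labeling $x$ takes values in a finite set. We consider
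$$\mu(x)\propto\prod_{v\in V}L_v(x_v)\prod_{e=ab\in E}A_e(x_a,x_b).\tag{1}$$
The data terms $L_v\ge0$ are arbitrary, except that none is identically zero. The edge factors $A_e$ are positive.

Given positive numbers $\beta=(\beta_e)$, we say that $\mu$ has *strength $\beta$* if
$$\frac{A_e(c,d)A_e(c',d')}{A_e(c,d')A_e(c',d)}\le e^{2\beta_e}\quad\text{for all }e,c,c',d,d'.\tag{2}$$
The Potts factor $\exp(\beta_e\mathbf 1(c=d))$ satisfies (2), so the stereo energy in [2, (28)] is included. Repulsive and asymmetric factors are also allowed. The *Ising model* has two labels, Potts factors, and $L_v\equiv1$.

Put $\bar\beta=\max_e\beta_e$ and $\kappa=e^{2\bar\beta}$. Fix labels $c_0,d_0$ and replace $A_e(c,d)$ by
$$\frac{A_e(c,d)A_e(c_0,d_0)}{A_e(c,d_0)A_e(c_0,d)},$$
moving the compensating factors into the data terms. By (2), we may therefore assume that
$$\kappa^{-1}\le A_e\le\kappa,\quad\text{and changing one argument changes }A_e\text{ by a factor at most }\kappa.\tag{3}$$
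We also scale the data terms so that (1) is an equality.

### 2.2 Markov Chains and Their Speed

Let $\mathsf E_v$ denote conditional expectation given all labels other than $x_v$. The Gibbs sampler has kernel $n^{-1}\sum_v\mathsf E_v$. Its *relaxation time* $\tau(\mu)$ is the least $\tau\ge1$ such that, for all $f$,
$$\operatorname{Var}_\mu f\le\frac{\tau}{n}\,\mu(\Gamma_f),\qquad \Gamma_f=\sum_v(f-\mathsf E_vf)^2.\tag{4}$$

The product law proportional to $\prod_vL_v$ has density at most $e^{4\bar\beta m}$ with respect to $\mu$, by (3). Started from this law, the sampler reaches total variation distance $\epsilon$ within $\lceil\tau(\mu)(2\bar\beta m+\log(1/\epsilon))\rceil$ steps.

We also consider the algorithm SWC-3 of [2], with a fixed label set and any data-driven edge probabilities $q_e<1$. It grows a monochromatic cluster from a uniform seed. It then relabels the cluster with probability proportional to the posterior times $\prod(1-q_e)$, the product being over edges to outside neighbors carrying the new label. This chain is reversible for $\mu$.

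Put $\eta=\min_v\prod_{e\ni v}(1-q_e)$. The cluster is a single vertex with probability at least $\eta$. Each label then has at least $\eta$ times its Gibbs probability. Comparing Dirichlet forms gives
$$\tau_{\rm SWC}(\mu)\le\eta^{-2}\tau(\mu).\tag{5}$$

## 3 Swendsen-Wang Clusters and Their Width

### 3.1 The Clusters of the Ising Model

In equilibrium, the set $\omega\subseteq E$ of open SW bonds of the Ising model has law
$$\varphi_\beta(\omega)\propto2^{\#\text{components of }(V,\omega)}\prod_{e\in\omega}(e^{\beta_e}-1).\tag{6}$$
We use four standard facts [12].

1. Increasing functions of $\omega$ are positively correlated (the FKG inequality).
2. The law increases stochastically in each $\beta_e\ge0$. It is dominated by independent bonds with probabilities $1-e^{-\beta_e}$.
3. Conditioning an edge to be closed or open gives the corresponding law with that edge deleted or contracted.
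4. The bonds can be coupled with an Ising labeling so that every edge with unequal end labels is closed.

Let $C_u$ be the open cluster of $u$, viewed as a graph *whose edges are the open edges only*. It *touches* an edge of $G$ if it contains an end of that edge.

### 3.2 The Width

The cutwidth $\operatorname{cw}(C)$ is the least $k$ for which the vertices of $C$ can be ordered so that at most $k$ edges leave each initial segment. We define the *SW width* by
$$w(\beta)=\min\Big\{w\in\{1,2,\dots\}:\ \varphi_\beta\big(\operatorname{cw}(C_u)>w\big)\le\tfrac1{8n}\ \text{ for all }u\Big\}.\tag{7}$$
It depends only on the graph and the strengths.

If $C$ has at most $n$ vertices, maximum degree at most $\Delta$, and treewidth $\operatorname{tw}(C)$, then
$$\operatorname{cw}(C)\le\Delta(\operatorname{tw}(C)+1)\log_2n.\tag{8}$$
Indeed, some set of at most $\operatorname{tw}(C)+1$ vertices separates $C$ into components of at most half its size [8]. List this set first, and order the components recursively, one after another.

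## 4 Sampling Time and Swendsen-Wang Width

### 4.1 A Cluster for Every Pairwise Posterior

Suppose each vertex $v$ of a subgraph $C$ carries two labels $x_v^+,x_v^-$, possibly equal, and $z$ labels the other vertices. For a sign pattern $\xi\in\{+,-\}^C$, let $X^\xi$ be the labeling equal to $x_v^{\xi_v}$ on $C$ and to $z$ elsewhere. Write $X^+,X^-$ for the two constant patterns. An edge of $C$ is *split* if its ends have different signs.

For integers $1\le w\le N$, put
$$K=(e\kappa N/w)^w.$$

**Theorem 1.** *Let $\mu$ have strength $\beta$, on a graph that need not be connected. Fix a vertex $u$ and distinct labels $c^\pm$ with $\mu^\pm:=\mu(x_u=c^\pm)>0$. There is a joint law of a connected subgraph $C\ni u$, label pairs on $C$ with $x_u^\pm=c^\pm$, an outside labeling $z$, and a positive function $\rho$ of sign patterns, with the following properties.*

*(a) $C$ has the law of $C_u$ under $\varphi_\beta$.*

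*(b) $X^\pm$ has law $\mu(\cdot\mid x_u=c^\pm)$.*

*(c) $\rho(\xi)\rho(-\xi)=\mu^+\mu^-$ for every $\xi$.*

*(d) For all $1\le w\le N$ and every labeling $x$,*
$$\mathbb E\Big[\mathbf 1(C\text{ touches at most }N\text{ edges})\sum_{\xi\text{ splitting at most }w\text{ edges}}\rho(\xi)\,\mathbf 1(X^\xi=x)\Big]\le K\mu(x).\tag{9}$$

**Proof.** See Appendix A. □

Part (d) charges nothing for closed edges between vertices of opposite signs, however many there are. This is why the width of the cluster replaces that of the graph.

### 4.2 The Upper Bound on Any Graph

**Theorem 2.** *Let $1\le w\le N$ be integers. Suppose that for every $u$, with $\varphi_\beta$-probability at least $1-1/(8n)$, the cluster $C_u$ touches at most $N$ edges and has cutwidth at most $w$. Then every posterior (1) of strength $\beta$ satisfies*
$$\tau(\mu)\le16n^2\Big(\frac{e^{1+2\bar\beta}N}{w}\Big)^{2w}.\tag{10}$$
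*One may always take $w=w(\beta)$ and $N=m$. The bound holds for SWC-3 with an additional factor $\eta^{-2}$.*

**Proof.** Put $\epsilon=1/(8n)$. We first show that, for any $u$ and $f$,
$$\operatorname{Var}\big(\mu(f\mid x_u)\big)\le8K^2\mu(\Gamma_f)+4\epsilon\operatorname{Var}f.\tag{11}$$

Assume $\mu(f)=0$. For each pair of distinct labels $c^\pm$ of positive probability, apply Theorem 1 and put $D=f(X^+)-f(X^-)$. By (b), the left side of (11) equals
$$\sum_{\{c^+,c^-\}}\mu^+\mu^-(\mathbb ED)^2.\tag{12}$$
Call $C$ *good* if it meets the two bounds in the hypothesis.

For good $C$, fix an ordering $v_1,\dots,v_k$ of cutwidth at most $w$. Let $\xi^j$ be negative on the first $j$ vertices and positive on the rest. Both $\xi^j$ and $-\xi^j$ split at most $w$ edges.

The labelings $X^{\xi^{j-1}}$ and $X^{\xi^j}$ agree off $v_j$, so $\mathsf E_{v_j}f$ has the same value at both. Each labeling takes part in at most two steps, at different vertices. Hence
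$$|D|\le\sqrt2\sum_{j=0}^k\Gamma_f(X^{\xi^j})^{1/2}.\tag{13}$$

Let $\gamma^s=\mu(\Gamma_f\,\mathbf 1(x_u=c^s))$ for $s\in\{+,-\}$. Summing (9) over $x$ gives
$$\mathbb E\Big[\mathbf 1_{\rm good}\sum_{j:\,\xi^j_u=s}\rho(\xi^j)\Gamma_f(X^{\xi^j})\Big]\le K\gamma^s,\qquad
\mathbb E\Big[\mathbf 1_{\rm good}\sum_{j:\,\xi^j_u=s}\rho(-\xi^j)\Big]\le K\mu^{-s}.$$
Multiply (13) by $\sqrt{\mu^+\mu^-}$, use (c), and apply Cauchy-Schwarz for each $s$. We obtain
$$\mu^+\mu^-\big(\mathbb E[D\mathbf 1_{\rm good}]\big)^2\le2K^2\Big(\sqrt{\gamma^+\mu^-}+\sqrt{\gamma^-\mu^+}\Big)^2\le4K^2(\gamma^+\mu^-+\gamma^-\mu^+).$$
The sum over label pairs is at most $4K^2\mu(\Gamma_f)$.

By (a), the bad event has probability at most $\epsilon$. Therefore
$$\big(\mathbb E[D\mathbf 1_{\rm bad}]\big)^2\le2\epsilon\big(\mathbb Ef(X^+)^2+\mathbb Ef(X^-)^2\big).$$
After multiplication by $\mu^+\mu^-$, the sum over pairs is at most $2\epsilon\operatorname{Var}f$. Using $(a+b)^2\le2a^2+2b^2$ in (12) proves (11).

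Now number the vertices $1,\dots,n$. Given $x_{<i}$, the remaining labels follow a posterior of strength $\beta$ on an induced subgraph. The bad event is increasing, so its probability is still at most $\epsilon$ by Fact 2. Thus (11) applies conditionally with $u=i$. The martingale decomposition of variance gives
$$\operatorname{Var}f=\sum_i\mathbb E\operatorname{Var}\big(\mu(f\mid x_{\le i})\mid x_{<i}\big)\le8nK^2\mu(\Gamma_f)+4n\epsilon\operatorname{Var}f.$$
Since $4n\epsilon=1/2$, this proves (10). The statement for SWC-3 follows from (5). □

### 4.3 The Converse on Planar Graphs

Four-neighbor pixel lattices and adjacency graphs of connected image regions are planar. For planar graphs of bounded degree, the width is also an obstruction. Write $\tau_{\rm Ising}(\beta)$ for the Gibbs relaxation time of the Ising model.

**Theorem 3.** *Let $G$ be planar with maximum degree $\Delta$, and let $0<\delta\le1$. Then*
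$$\tau_{\rm Ising}((1+\delta)\beta)\ge\frac{(1+\delta)^{k-\Delta}}{64n^5},\qquad k=\Big\lfloor\frac{w(\beta)}{24\Delta\log_2n}\Big\rfloor.\tag{14}$$

**Proof.** See Appendix B. □

**Corollary 1.** *Under the assumptions of Theorem 3, every posterior (1) of strength $\beta$ satisfies*
$$\log\tau(\mu)\le\frac{C(\Delta,\bar\beta)}{\delta}\,(\log n)^2\,\log\big(n\,\tau_{\rm Ising}((1+\delta)\beta)\big).\tag{15}$$

**Proof.** By (14),
$$w(\beta)\le24\Delta\log_2n\,\Big(1+\Delta+\frac{\log(64n^5\tau_{\rm Ising}((1+\delta)\beta))}{\log(1+\delta)}\Big).$$
Insert this into (10) with $N=m$. □

Consider a sequence of planar graphs with bounded degrees and bounded strengths, and multiply all strengths by a constant $\lambda$. It follows that three properties have the same supremal value of $\lambda$:

1. The SW width is polylogarithmic in $n$.
2. The Ising model has quasi-polynomial Gibbs relaxation time.
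3. All posteriors of that strength have uniformly quasi-polynomial Gibbs relaxation time.

The strengths need not be homogeneous, so they may be computed from image contrast.

## 5 Examples—Lattices and Pyramids

### 5.1 Example I: Lattices with Small Clusters

Let $\beta_c(d)$ be the critical point of the Ising model on $\mathbb Z^d$, normalized as in (6). In particular, $\beta_c(2)=\log(1+\sqrt2)$.

**Corollary 2.** *Fix $d$ and $b<\beta_c(d)$. On subgraphs of $\mathbb Z^d$, every posterior (1) with $\bar\beta\le b$ has $\tau(\mu)\le n^{2+o(1)}$.*

**Proof.** Below $\beta_c(d)$, the cluster volume has an exponential tail [15]. We can therefore take $N=O(\log n)$.

Partition a cluster into cubes of side $\ell$, with a shift that cuts at most $N/\ell$ of its edges. Listing the cubes consecutively gives cutwidth at most $N/\ell+d\ell^d$. Thus we may take $w=O(N^{d/(d+1)})$ in (10). □

### 5.2 Example II: Pyramids with Large Clusters

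Hierarchical image models [17] place grids above one another. Level $j=0,\dots,h$ is a square grid of side $2^{h-j}$, whose edges we call *lateral*. A *vertical* edge joins each vertex $x$ to its parent $\lfloor x/2\rfloor$ on the next level.

**Corollary 3.** *For every $b<\log(2+\sqrt2)$ there is $\epsilon>0$ with the following property. Every posterior (1) on the pyramid with vertical strengths at most $b$ and lateral strengths at most $\epsilon$ has $\tau(\mu)\le\exp(O(\log^4n))$.*

The pyramid has treewidth at least $2^h$, which is of order $\sqrt n$. For the Ising model with vertical strength $b$, the variance of the sum of pixel spins is at least $4^h(4\tanh^2(b/2))^h$, by comparison with the quadtree. The susceptibility therefore grows polynomially when $b>\log3$. For $\log3<b<\log(2+\sqrt2)$, neither small graph width nor bounded susceptibility is available.

**Proof.** Put $p=1-e^{-b}$, so that $2p^2<1$. Extend every level to $\mathbb Z^2$. By Fact 2, it suffices to consider independent bonds, with probability $p$ on vertical edges and $\epsilon$ on lateral edges.

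Take two level-$j$ vertices at displacement $z\ne0$. Let $c_j(z)$ be the probability that they are connected within levels at most $j$. Let $l_j(z)$ be the probability of such a connection with all interior vertices below level $j$. Put
$$a(z)=2^{|z|_1}-1,\qquad b_j=\sum_{z\ne0}a(z)l_j(z).$$

Cut a self-avoiding path at its visits to level $j$. The probability that the pieces occur edge-disjointly is at most the product of their probabilities [4]. Since $2^{|z|_1}\le2a(z)$, for $b_j\le1/4$ we get
$$\sum_{z\ne0}a(z)c_j(z)\le b_j+\sum_{r\ge2}(2b_j)^r\le b_j+8b_j^2.\tag{16}$$

For opposite corners $x$ of $\{0,1\}^2$, the two norms $|\lfloor(x+z)/2\rfloor|_1$ add to $|z|_1$. Hence
$$\sum_{x\in\{0,1\}^2}a(\lfloor(x+z)/2\rfloor)\le2a(z).$$
A connection counted by $l_{j+1}$ is either a lateral edge, or two vertical edges and a connection between children. Therefore
$$b_0=4\epsilon,\qquad b_{j+1}\le4\epsilon+2p^2(b_j+8b_j^2).$$

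Choose $0<b_*\le1/4$ with $2p^2(1+8b_*)<1$. For small $\epsilon$, induction gives $b_j\le b_*$ for all $j$. Then (16) gives $c_j(z)\le1/a(z)$. With probability at least $1-1/(8n)$, all these connections in the finite pyramid have $|z|_1\le3\log_2n+4$.

Order the vertices by increasing level. Treewidth is at most the largest number of later vertices reachable from one vertex through earlier ones [8]. From a level-$j$ vertex, these are among the $O(\log^2n)$ nearby vertices on its level and their parents. So the open graph has treewidth $O(\log^2n)$. By (8), $w(\beta)=O(\log^3n)$, and Theorem 2 applies. □

## 6 Discussion

The cluster in Theorem 1 depends on exact posterior marginals, but it is used only in the proof. The algorithms are the ordinary Gibbs sampler and SWC-3. For SWC-3 we obtain a convergence bound with data, not a speed-up over the Gibbs sampler.

The results do not cover hard pairwise constraints, or region-level terms such as the area prior in [2]. When $G$ itself has small cutwidth, (10) can be weaker than [6] by a logarithmic factor in the exponent. The converse is proved only for planar graphs and concerns only the Gibbs sampler. Whether (15) holds on all graphs of bounded degree remains open.

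## Appendix A

For a pair of probability vectors $r=(r^+,r^-)$, write
$$\Lambda_{yy'}(r)=\frac{r^+(y)r^-(y')}{r^+(y')r^-(y)}.$$

**Lemma A.** *Let $\psi$ and $p$ be pairs of positive probability vectors on a finite set. Let $b>0$ and $R\ge1$, and suppose that for all $y,y'$,*
$$\Lambda_{yy'}(\psi)\le R^2,\qquad\Lambda_{yy'}(p)\le e^{2b}\Lambda_{yy'}(\psi).$$
*Call a pair $r$ closed if $r^\pm\propto g\psi^\pm$ for a common function $g\ge0$. Then $p$ is a finite mixture of closed pairs, of total weight $1-\alpha$, and pairs of point masses, of total weight*
$$\alpha=\frac{R(e^b-1)}{Re^b+1}.\tag{17}$$

**Proof.** It suffices to find closed pairs of total weight at least $1-\alpha$ whose weighted sum is at most $p$ in every coordinate. We can then scale them to weight exactly $1-\alpha$ and couple the two remainders independently. Note that a pair of equal point masses is closed.

The probability vectors $r$ with $\sum_yr(y)p^-(y)/p^+(y)=1$ form a polytope containing $p^+$. Its vertices have support of size at most two. So $p$ is a mixture of pairs $(r,rp^-/p^+)$, each of which consists of equal point masses or has two labels and the same odds ratio as $p$. We need only treat two labels.

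Order them so that $p^+=(A,1-A)$ and $p^-=(1-B,B)$ have odds ratio $U^2\ge1$. Let $Q^2$ be the odds ratio of $\psi$, so $Q\le R$ and $U\le e^bQ$. A pair with odds ratio $Q^2$ is closed. A pair with odds ratio $1$ is a mixture of closed pairs, which settles $U=1$.

If $1<U\le Q$, remove equal mass from the second label of both vectors. As this mass approaches $1-A<B$, the odds ratio tends to infinity. Stop when it equals $Q^2$. This writes $p$ entirely as a mixture of closed pairs.

Otherwise $U>Q':=\max(Q,1)$. Remove mass $\gamma$ from the first label of $p^+$ and the second label of $p^-$, stopping when the odds ratio is $Q'^2$. What remains is a mixture of closed pairs of weight $1-\gamma$. Put $\zeta=\sqrt{(1-A)(1-B)}$. Cauchy-Schwarz gives
$$U\zeta=\sqrt{AB}\ge\sqrt{(A-\gamma)(B-\gamma)}+\gamma=Q'\zeta+\gamma,\qquad1\ge\sqrt{AB}+\zeta=(U+1)\zeta.$$
Hence
$$\gamma\le\frac{U-Q'}{U+1}\le\frac{Q'(e^b-1)}{Q'e^b+1}\le\alpha.\qquad\square$$

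**Proof of Theorem 1.**

*Stages.* A stage consists of:

- a nonempty vertex set $P$, with a label pair $x_a^\pm$ at each $a\in P$;
- a set $F$ of undecided edges, including all edges with no end in $P$;
- functions $\ell_v\ge0$, not identically zero, for $v\notin P$.

It defines two laws
$$\nu^\pm(x)\propto\mathbf 1(x_P=x_P^\pm)\prod_{v\notin P}\ell_v(x_v)\prod_{e\in F}A_e(x).$$
It also defines the bond law $\varphi$ given by (6) on $(V,F)$ with $P$ identified to one vertex.

A *step* takes an edge $e\in F$ touching $P$, declares it open or closed, and removes it from $F$. If it is open, both ends belong to $P$ afterwards. The step has finitely many outcomes $o$, with probabilities $\pi_o>0$. We require:

(i) $\nu^s=\sum_o\pi_o\nu_o^s$ for both signs $s$, where $\nu_o^s$ belongs to the next stage;

(ii) the open outcomes have total probability $\varphi(e\text{ open})$.

Repeat until no undecided edge touches $P$. The two laws outside $P$ then coincide. By (ii) and Fact 3, the revealed cluster has the law prescribed by the starting $\varphi$. Together with (i), this shows that at the starting stage
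$$\|\nu_v^+-\nu_v^-\|_{\rm TV}\le\varphi(v\leftrightarrow P).\tag{18}$$
We construct the steps for all stages by induction on $|F|$. We may thus use (18) whenever fewer edges are undecided.

*Frontier edges.* Let $e=av$ with $a\in P$ and $v\notin P$. At the stage obtained by deleting $e$, let $\psi^\pm$ be the marginals at $v$, and let $T<1$ be the probability that $v\leftrightarrow P$. Put $R=(1+T)/(1-T)$. Both marginals have the same support as $\ell_v$.

Suppose $\Lambda_{yy'}(\psi)=Q^2\ge1$. Multiplying $\ell_v$ by a suitable function supported on $\{y,y'\}$ turns these marginals into $(Q,1)/(Q+1)$ and $(1,Q)/(Q+1)$. By (18), $(Q-1)/(Q+1)\le T$, so $Q\le R$.

The actual marginals are $p^\pm\propto\psi^\pm A_e(x_a^\pm,\cdot)$. By (2), Lemma A applies with $b=\beta_e$ and gives $p^\pm=\sum_o\pi_or_o^\pm$. There are two kinds of outcome.

- For a closed pair with function $g$, close $e$ and multiply $\ell_v$ by $g$.
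- For a pair of point masses $(y^+,y^-)$ in the part of weight $\alpha$, open $e$ and add $v$ to $P$ with these labels.

Neither changes the conditional law of the other labels given $x_v$, so (i) holds. By (6), the odds that $e$ is open are $(e^{\beta_e}-1)(1+T)/2$. This gives probability (17), so (ii) holds.

Record the factor
$$B_o(s,y)=A_e(x_a^s,y)\,\pi_o\,r_o^s(y)/p^s(y),$$
taken to be zero outside the support of $p^s$. Then
$$\sum_oB_o(s,y)\le A_e(x_a^s,y).\tag{19}$$
For a closed outcome, $B_o(s,y)$ is a function of $s$ times $g(y)$.

*Internal edges.* Let $e=ab$ with $a,b\in P$. Close it with probability $e^{-\beta_e}$ and open it otherwise. The laws $\nu^\pm$ do not change, and (i) and (ii) hold.

Put $M(s,t)=A_e(x_a^s,x_b^t)$. Define a positive matrix $B$ by
$$B(s,s)=e^{-\beta_e}M(s,s),\qquad B(+,-)=M(+,-),\qquad B(-,+)=\frac{B(+,+)B(-,-)}{B(+,-)}.$$
It has rank one, and $B\le M$ entrywise by (2). This completes the induction.

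*Parts (a) and (b).* Start with $P=\{u\}$, $F=E$, and $\ell_v=L_v$. A complete history $h$, of probability $\pi_h$, determines the cluster $C$, its label pairs, and a common outside law $\lambda_h$. Draw $z$ from $\lambda_h$. Parts (a) and (b) follow from (ii) and (i).

*Part (c).* Given $h,\xi,z$, put $x=X^\xi$. Define $W_h(\xi,z)$ by taking the product (1) and replacing the factor of each examined edge as follows.

| Edge when examined | Closed | Open |
|---|---|---|
| Frontier edge $av$ | $B_o(\xi_a,x_v)$ | $B_o(\xi_v,x_v)$ |
| Internal edge $ab$ | $B(\xi_a,\xi_b)$ | $(1-e^{-\beta_e})M(\xi_b,\xi_b)$ |

Every replacement is a product of one-vertex functions. Consequently
$$W_h(\xi,z)=\pi_h\lambda_h(z)\rho(\xi),$$
where $\rho$ is a product of positive functions of the individual signs.

For the constant pattern $s$, the initial mass is $\mu^s$, and each replacement multiplies the mass by the probability of that outcome. So $\rho$ equals $\mu^s$ on this pattern. The product form gives (c).

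*Part (d).* Fix $x$ with $x_u\in\{c^+,c^-\}$; other labelings contribute zero. This determines $\xi_u$. Enumerate the pairs $(h,\xi)$ compatible with $x$ step by step, choosing an outcome and, when a vertex joins $P$, its sign. Each choice multiplies the initial weight $\mu(x)$ by the ratio of the replacement factor to $A_e(x)$.

At each step, the ratios of the choices that create no split open edge sum to at most $1$. For a frontier edge this is (19) with $s=\xi_a$. For an internal edge with equal signs the sum is exactly $1$, and with unequal signs it is at most $1$ because $B\le M$.

The ratios of the choices that create a split open edge sum to at most $\kappa$. For a frontier edge, use (19) with $s=-\xi_a$ and then (3). For an internal edge, use (3).

Induction on the tree of choices now gives, for any $\theta>0$,
$$\sum_{(h,\xi)\text{ compatible with }x}\theta^{\#\text{split edges}}\,(1+\kappa\theta)^{-\#\text{steps}}\,W_h(\xi,x_{V\setminus C})\le\mu(x).$$
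The number of steps is the number of edges touched by $C$. Take $\theta=w/(\kappa N)\le1$. The left side of (9) is then at most
$$\theta^{-w}(1+w/N)^N\mu(x)\le K\mu(x).\qquad\square$$

## Appendix B

**Proof of Theorem 3.** For $k<4$ the right side of (14) is less than one, so assume $k\ge4$. Fix an embedding of $G$ in the sphere. There are at most $2n$ faces, hence at most $2n^2$ pairs of faces. Let $d_\omega(f,g)$ be the least number of open edges crossed by a dual path between faces $f$ and $g$. Call the pair *far* if
$$\varphi_\beta(d_\omega(f,g)\ge k)\ge1/(16n^3).$$

*Step 1: Far faces stay separated at lower temperature.* We use the Hamming distance argument of Grimmett and Piza [13]. Let $\varphi_t$ be $\varphi_\beta$ tilted by $e^{t|\omega|}$. For a far pair, put $\mathcal A=\{d_\omega\ge k\}$ and $\mathcal D=\{d_\omega\le\Delta\}$. Let $H_{\mathcal A}$ and $H_{\mathcal D}$ be the Hamming distances from $\omega$ to these events.

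Changing one edge changes $d_\omega$ by at most one, so $H_{\mathcal A}+H_{\mathcal D}\ge k-\Delta$. Both $|\omega|+H_{\mathcal A}$ and $|\omega|-H_{\mathcal D}$ are increasing. Since $\mathcal A$ is increasing and $\mathcal D$ is decreasing, FKG gives
$$\operatorname{Cov}_t(\mathbf 1_{\mathcal A},|\omega|)\ge\varphi_t(\mathcal A)\,\mathbb E_tH_{\mathcal A},\qquad
\operatorname{Cov}_t(\mathbf 1_{\mathcal D},|\omega|)\le-\varphi_t(\mathcal D)\,\mathbb E_tH_{\mathcal D}.$$
Therefore $\frac{d}{dt}\log(\varphi_t(\mathcal A)/\varphi_t(\mathcal D))\ge k-\Delta$.

Integrate to $t=\log(1+\delta)$. Since $e^{(1+\delta)b}-1\ge(1+\delta)(e^b-1)$, Fact 2 gives
$$\varphi_{(1+\delta)\beta}\big(d_\omega(f,g)\le\Delta\text{ for some far pair}\big)\le32n^5(1+\delta)^{\Delta-k}.\tag{20}$$

*Step 2: Fixing a grid.* By (7), some cluster $C_u$ has cutwidth at least $w(\beta)$ with $\varphi_\beta$-probability greater than $1/(8n)$. With probability at least $1-1/(8n)$, every pair that is not far has distance less than $k$. Fix a configuration $\omega_0$ with both properties.

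By (8), its cluster has treewidth at least $24k-1$. A planar graph with no $g\times g$ grid minor has treewidth at most $6g-5$ [18]. So $\omega_0$ contains a $4k\times4k$ grid minor. Represent it by a subgraph $\mathcal M$ consisting of disjoint trees $T_{ij}$, with one edge between each pair of trees adjacent in the grid.

Contracting the trees preserves faces. The grid is a subdivision of a 3-connected planar graph, so its embedding is unique by Whitney's theorem. Thus the faces of $\mathcal M$ are the usual cells, indexed by their least corner, and the outer face.

Put $I=\{k+2,\dots,2k+3\}$. For $i\in I$, *row $i$* consists of the trees $T_{ij}$ with $j\in I$ and the edges of $\mathcal M$ joining them. Define columns in the same way. Rows and columns are connected, and every row meets every column.

*Step 3: Safe contours miss a row and a column.* Identify edges with their duals. Call an edge set *safe* if none of its dual components contains a far pair of faces. Let $J$ be a safe, dual-connected edge set. Any two of its faces are joined by a dual path crossing fewer than $k$ edges of $\mathcal M$.

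A face beside an edge of row $i$ lies in a cell with first index $i-1$ or $i$, and with both indices in $[k+1,2k+3]$. Crossing an edge of $\mathcal M$ leads to a face sharing a grid vertex with the current one. During fewer than $k$ crossings, the indices stay in $[2,3k+2]\subseteq[2,4k-2]$. The path therefore cannot reach the outer face, and each crossing changes each index by at most one.

Hence, if $J$ contains edges of rows $i$ and $i'$, then $|i-i'|\le k$. So $J$ misses the first or the last row. Similarly, it misses a column.

*Step 4: A conserved sign.* For an Ising labeling $\sigma\in\{\pm1\}^V$, let $D(\sigma)$ be the set of edges with unequal end labels. Let $\partial v$ be the set of edges at $v$. Call $\sigma$ *regular* if $D(\sigma)\cup\partial v$ is safe for every $v$.

Let $b$ be the probability that $\sigma$ is not regular, at strength $(1+\delta)\beta$. In the coupling of Fact 4, all edges of $D(\sigma)$ are closed. So (20) gives
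$$b\le32n^5(1+\delta)^{\Delta-k}.\tag{21}$$

Suppose $\sigma$ is regular. Each dual component $J$ of $D(\sigma)$ has even degrees, so it is a cut of $G$. Let $\sigma^J$ be a labeling with $D(\sigma^J)=J$. By Step 3, the rows and columns missed by $J$ have a nonempty connected union. Normalize $\sigma^J$ to equal $+1$ there. Then
$$\sigma=\Phi(\sigma)\prod_J\sigma^J\tag{22}$$
for a unique sign $\Phi(\sigma)$. Set $\Phi=0$ on labelings that are not regular. This function is odd, so its variance is $1-b$.

Let regular labelings $\sigma,\sigma'$ differ only at $v$. The set $\partial v$ is dual-connected, so it lies in one component $J_*$ of the safe set $D(\sigma)\cup\partial v$. Outside $J_*$, the sets $D(\sigma)$ and $D(\sigma')$ have the same components.

Choose a row missed by $J_*$. On this row, all factors in (22) from components inside $J_*$ equal $+1$, for both labelings. The row does not contain $v$, because it is connected and has no edge in $\partial v$. So $\sigma=\sigma'$ on the row, and $\Phi(\sigma)=\Phi(\sigma')$.

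A Gibbs step therefore changes $\Phi$ only when exactly one of its endpoints is regular, and then by one. The Dirichlet form of $\Phi$ is at most $b$. Writing $\tau=\tau_{\rm Ising}((1+\delta)\beta)\ge1$, we get $1-b\le\tau b$, so $1\le2\tau b$. Together with (21), this proves (14). □
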